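# Global Balancing with Missing Cells and Sharp Moment Comparison on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Global balancing reweights one training environment so that its $p$ binary features look independent. Its original guarantee requires all $2^p$ feature patterns, or cells, to occur in the data. We determine how many cells can be missing. Let $M(p,k)$ be the least number of cells whose absence makes it impossible to match the uniform distribution on all interactions of order at most $k$. For all $1\le k\le p$, we prove
$$\log M(p,k)=p\,h\Big(\tfrac12-\sqrt{t(1-t)}\Big)+O(\sqrt k),\qquad t=\frac k{2p},$$
where $h$ is the binary entropy. Thus Hamming balls are asymptotically the worst sets to lose.

The proof rests on a new pointwise bound, which lets us treat the absolute value of a polynomial of degree $k$ like the square of one of degree $k/2$. The same bound gives
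$$\|f\|_r\le(2r/q-1)^{k/2}\|f\|_q\qquad(1\le q<r<\infty)$$
for every polynomial of degree at most $k$ on the cube, with values in any normed space. The base is optimal for every $q$ and $r$. In particular, the best base in the $L^1$–$L^2$ comparison is $\sqrt3$, which answers an open question. We also obtain the exact exponent by which prediction error can grow from the balanced environment to an unknown one.

## 1. Introduction

A predictor trained in one environment can fail in another because it relies on correlations among features. Kuang, Xiong, Cui, Athey and Li (2018) proposed to remove these correlations before fitting. They regard every feature as a treatment and look for one set of sample weights that balances all features at once. When every cell of the cube is observed, inverse-frequency weights make the features uniform and independent. Features with no effect on the outcome then become independent of it.

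The weak point, as they note, is overlap: some cells may never occur. Their imbalance formula becomes positive as soon as one cell is empty. That calculation keeps equal mass on the occupied cells, and other weights can do better. This leaves a basic question. *How much of the feature space can be missing before exact balance is impossible?*

By duality, this is a question about how much of the $L^1$ mass of a low-degree polynomial can lie on a small set. The usual tool for such questions is hypercontractivity, which gives no gain at $L^1$. Earlier arguments therefore pass through a higher norm and lose a factor in the exponent. For balance of order $k$, they place the critical fraction of missing cells between $e^{-2k}/4$ and $e^{-(1+o(1))k}$.

We work in $L^1$ directly. We attach a complex parameter to the polynomial and eliminate one feature at a time. At each step we take square roots of outer functions in the unit disc, which reduces the estimate to a $2\times2$ Gram matrix.

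Our contributions are as follows.

- We prove a pointwise product bound for low-degree polynomials (Theorem 2).
- We determine the critical number of missing cells up to a factor $e^{O(\sqrt k)}$, uniformly in $p$ and $k$ (Theorem 5).
- We find the optimal base for comparing any two moments of order at least one on the cube (Theorem 6).
- We give sharp exponents for the error in an unknown environment and for the cost of repairing approximate balance (Theorem 7 and Proposition 8).

Section 2 discusses earlier work, and Section 3 defines the problem and the weights. Section 4 contains the analysis. Section 5 discusses sample size and limitations, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related Work

**Stable prediction.** Xu et al. (2022) analyze reweighting toward independence as a method of feature selection, assuming a strictly positive training density. Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for low-degree polynomials. Here we allow the density to vanish, and we seek optimal exponents.

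**Limited independence.** Austrin and Håstad (2011) relate the supports of $k$-wise independent distributions to the signs of polynomials. They show that any $1/33$ fraction of the cube can be deleted when $k=2$. Their argument, combined with O'Donnell (2014, Theorem 9.24), allows any fraction below $e^{-2k}/4$.

In the other direction, the covering-radius argument of Tietäväinen (1990) shows that deleting a suitable Hamming ball prevents balance. We use a version of that construction, and our contribution is the matching bound for all sets. The resulting exponent is the function in the first linear programming bound of McEliece et al. (1977).

**Moment comparison.** Bonami (1970) proved $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for scalar polynomials and $r\ge2$. Borell (1979) treated homogeneous vector-valued polynomials for exponents above one. The textbook bound at the endpoint is $\|f\|_2\le e^k\|f\|_1$ (O'Donnell, 2014, Theorem 9.22), and Lifshitz (2014) asked for the best constant.

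Eskenazis and Ivanisvili (2020) lowered the base to $2.69076$, using complex hypercontractivity and conformal maps. Ivanisvili and Xie (2026) narrowed its range to about $[\sqrt3,\,2.41]$; we quote these last figures from memory. Sharp dimension-dependent results relative to $L^2$ are due to Samorodnitsky (2008), Polyanskiy and Samorodnitsky (2019), and Kirshner and Samorodnitsky (2021). The convexity step in Lemma 3 comes from that line of work.

Using outer functions to change an exponent is classical for analytic functions on the circle; see Weissler (1980). The new step here is Lemma 1, which makes this device compatible with induction over Boolean variables.

## 3. Problem and Our Algorithm

### 3.1 Problem Formulation

We code features as signs, so the feature space is $\{-1,1\}^p$. Logarithms are natural.

| Symbol | Definition |
|---|---|
| $\mu$, $\mathbb E$ | Uniform distribution and its expectation |
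| $x^T$ | The interaction $\prod_{i\in T}x_i$ |
| $\Vert f\Vert_q$ | The $L^q(\mu)$ norm |
| $B$ | The set of missing cells |
| $h(u)$ | $-u\log u-(1-u)\log(1-u)$ |
| $D(t\Vert v)$ | $t\log\frac tv+(1-t)\log\frac{1-t}{1-v}$ |
| $\mathcal H(t)$ | $h\big(\frac12-\sqrt{t(1-t)}\big)$, for $0\le t\le\frac12$ |

A function has *degree at most $k$* if it has the form $f(x)=\sum_{|T|\le k}\hat f(T)x^T$. A distribution $w$ is *$k$-balanced* if $\mathbb E_wf=\mathbb Ef$ for all such $f$.

A 2-balanced distribution has zero global balancing loss in the sense of Kuang et al. More generally, suppose the mean outcome is a function of the stable features of degree at most $k-1$. Under $k$-balance, every other feature is uncorrelated with the outcome.

**Problem 1 (Missing cells).** Call $B$ *blocking* if no $k$-balanced distribution vanishes on $B$. Determine the least size $M(p,k)$ of a blocking set.

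**Problem 2 (Unknown environments).** Let $f$ be the difference between a fitted and a true outcome model, both of degree at most $k$. Determine how much larger $\mathbb E_Q|f|^q$ can be than $\mathbb E|f|^q$ in an environment $Q$.

### 3.2 The Balancing Weights

Given $B$, we solve the linear program
$$\min\ \tau\quad\text{s.t.}\quad w\text{ is }k\text{-balanced},\quad w|_B=0,\quad |2^pw(x)-1|\le\tau\ \text{ for }x\notin B.\tag{1}$$
The mass $w(x)$ is then divided equally among the observations in cell $x$. The program is feasible exactly when $B$ is not blocking.

## 4. Theoretical Analysis

### 4.1 A Product Bound for Low-Degree Functions

Fix $q\ge1$ and $0<\rho<1$. Call $y:\{-1,1\}\to[0,\infty)$ *$\rho$-admissible* if
$$\mathbb E[uy]\le\big((\mathbb Eu)^2+\rho^2\operatorname{Var}u\big)^{1/2}\quad\text{for every }u:\{-1,1\}\to[0,\infty).\tag{2}$$
Taking $u=1$ shows that these functions form a compact set.

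Let $X$ be a finite-dimensional complex normed space. Let $\mathcal A_p$ be the class of functions
$$G(\zeta,x)=\sum_{T\subseteq[p]}\zeta^{|T|}A_T(\zeta)\,x^T,$$
where each $A_T$ is a bounded holomorphic map from the unit disc to $X$. This class is closed under addition and under multiplication by bounded holomorphic scalar functions of $\zeta$.

Let $P_\rho$ be the Poisson measure on the unit circle, with density $(1-\rho^2)/|\zeta-\rho|^2$ relative to normalized arc length. Using boundary values, define
$$\Lambda(G)=\exp\int\log\|G(\zeta,\cdot)\|_q\,dP_\rho(\zeta).$$

**Lemma 1.** *Let $G\in\mathcal A_p$ with $p\ge1$, and let $\Lambda'>\Lambda(G)$. There are $H_+,H_-\in\mathcal A_{p-1}$ and a $\rho$-admissible $y$ such that*
$$H_\pm(\rho,\cdot)=G(\rho,\pm1,\cdot),\qquad\Lambda(H_\pm)^q\le y(\pm1)^2\,(\Lambda')^q.$$

**Proof.** See Appendix A. ∎

**Theorem 2.** *Let $f$ have degree at most $k$ and take values in a normed space. There are functions $y_i(x_1,\dots,x_i)$, each $\rho$-admissible in $x_i$ for every fixed $x_1,\dots,x_{i-1}$, such that*
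$$\|f(x)\|^q\le\rho^{-qk}\,\|f\|_q^q\,\prod_{i=1}^py_i(x_1,\dots,x_i)^2\quad\text{for all }x.\tag{3}$$

**Proof.** We first show by induction on $p$ that every $G\in\mathcal A_p$ has such functions with
$$\|G(\rho,x)\|^q\le\Lambda(G)^q\prod_iy_i^2.$$
For $p=0$, choose a linear functional of norm one that attains $\|G(\rho)\|$, and apply the Poisson–Jensen inequality to its composition with $G$.

For $p\ge1$, apply Lemma 1, set $y_1=y$, and apply the induction hypothesis to $H_{x_1}$. This proves the claim with any $\Lambda'>\Lambda(G)$ in place of $\Lambda(G)$. Let $\Lambda'$ decrease to $\Lambda(G)$, and pass to a convergent subsequence of the families $(y_i)$.

The values of $f$ span a finite-dimensional space, which we complexify if necessary. Since $\deg f\le k$, the function $G(\zeta,x)=\zeta^kf(x)$ belongs to $\mathcal A_p$. It satisfies $\Lambda(G)=\|f\|_q$ and $G(\rho,\cdot)=\rho^kf$. ∎

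### 4.2 Analysis on Missing Cells

Write $2\sqrt{t(1-t)}=\tanh z$. Differentiation gives $\mathcal H'(t)=-2z/\sinh z$. Hence $\mathcal H$ is convex, strictly decreasing and 2-Lipschitz. Also $\mathcal H(0)=\log2$, $\mathcal H'(0)=-2$ and $\mathcal H(1/2)=0$.

**Lemma 3.** *Let $t=k/(2p)<v\le1/2$, and suppose $\log|B|\le p\mathcal H(v)$. Then every real $f$ of degree at most $k$ satisfies*
$$\mathbb E\big[|f|\mathbf 1_B\big]\le e^{-pD(t\Vert v)}\,\mathbb E|f|.$$

**Proof.** Normalize $\mathbb E|f|=1$, and assume $m=\mathbb E[|f|\mathbf 1_B]>0$. Let $\nu$ have density $|f|\mathbf 1_B/m$ with respect to $\mu$. Define
$$b_i=\mathbb E_\nu[x_i\mid x_1,\dots,x_{i-1}],\qquad v_i=\frac{1-\sqrt{1-b_i^2}}2,\qquad\bar v=\frac1p\sum_i\mathbb E_\nu v_i.$$
The conditional entropy of $x_i$ given the past is $\mathcal H(v_i)$. The chain rule for entropy and convexity give
$$\log|B|\ge\sum_i\mathbb E_\nu\mathcal H(v_i)\ge p\mathcal H(\bar v).$$
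Therefore $\bar v\ge v$.

On the support of $\nu$ we have $|f|=m\prod_i(1+b_ix_i)$. Theorem 2 with $q=1$ yields
$$\log m\le k\log\frac1\rho+\sum_i\mathbb E_\nu\log\frac{y_i^2}{1+b_ix_i}.$$
Condition on $x_1,\dots,x_{i-1}$ and put $u=\sqrt{1+b_ix_i}$. For a uniform sign $x_i$, we have $\mathbb Eu^2=1$ and $\operatorname{Var}u=v_i$. By Jensen's inequality and (2), the conditional expectation of the $i$th logarithm is at most
$$2\log\mathbb E[uy_i]\le\log\big(1-(1-\rho^2)v_i\big).$$
Applying Jensen's inequality again and using $\bar v\ge v$, we get
$$m\le\rho^{-k}(1-v+v\rho^2)^p.$$
The choice $\rho^2=t(1-v)/(v(1-t))$ makes the right side equal to $e^{-pD(t\Vert v)}$. ∎

**Lemma 4.** *For all $1\le k\le p$, there is a blocking Hamming ball $B$ with*
$$\log|B|\le p\mathcal H\big(k/(2p)\big)+10\sqrt k.$$

**Proof.** See Appendix B. ∎

**Theorem 5.** *For all $1\le k\le p$,*
$$-4\sqrt k\ \le\ \log M(p,k)-p\,\mathcal H\Big(\frac k{2p}\Big)\ \le\ 10\sqrt k.$$
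*Moreover, under the hypotheses of Lemma 3, if $\gamma=e^{-pD(t\Vert v)}\le1/2$, then (1) is feasible with value at most $\gamma/(1-\gamma)$.*

**Proof.** Suppose $\gamma\le1/2$. For every real $f$ of degree at most $k$, Lemma 3 gives
$$|\mathbb E[f\mathbf 1_B]|\le\frac\gamma{1-\gamma}\,\mathbb E[|f|\mathbf 1_{B^c}].$$
By the Hahn–Banach theorem, there is a function $u$ on $B^c$ with $|u|\le\gamma/(1-\gamma)\le1$ such that $\mathbb E[uf\mathbf 1_{B^c}]=\mathbb E[f\mathbf 1_B]$ for all these $f$. Then $w=2^{-p}(1+u)\mathbf 1_{B^c}$ is nonnegative and $k$-balanced. This proves the last assertion.

Now take $t=k/(2p)$ and $v=t+2\sqrt k/p$. If $v\le1/2$, the standard bound $D(t\Vert v)\ge(v-t)^2/(2v)$ gives
$$pD(t\Vert v)\ge\frac{4k}{k+4\sqrt k}\ge\frac45>\log2.$$
Hence $\log M(p,k)>p\mathcal H(v)\ge p\mathcal H(t)-4\sqrt k$.

If $v>1/2$, then $p\mathcal H(t)\le2p(\frac12-t)<4\sqrt k$, and the lower bound follows from $M(p,k)\ge1$. The upper bound is Lemma 4. ∎

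In particular, in every dimension, any fraction of missing cells below $e^{-k-4\sqrt k}$ permits exact balance of order $k$. When $k\to\infty$ and $k=o(p)$, the critical fraction is $e^{-(1+o(1))k}$. When $k=p$, the exponent $\mathcal H(1/2)$ vanishes, in agreement with the fact that full independence needs every cell.

### 4.3 Analysis on Stable Prediction

We use Bonami's two-point inequality (Bonami, 1970): every real function $u$ of one uniform sign satisfies
$$\big((\mathbb Eu)^2+\rho^2\operatorname{Var}u\big)^{1/2}\le\|u\|_{1+\rho^2}.\tag{4}$$

**Theorem 6.** *Let $1\le q<r<\infty$. Every $f$ of degree at most $k$, with values in any normed space, satisfies*
$$\|f\|_r\le\Big(\frac{2r}q-1\Big)^{k/2}\|f\|_q.$$
*For every $q$ and $r$, the base is optimal, even for real $f$ and even if a prefactor $e^{o(k)}$ is allowed.*

**Proof.** Choose $\rho^2=(2r/q-1)^{-1}$. The exponents $1+\rho^2$ and $2r/q$ are conjugate. By (2), (4) and duality, every $\rho$-admissible $y$ has $\mathbb Ey^{2r/q}\le1$.

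Raise (3) to the power $r/q$, and integrate over $x_p,x_{p-1},\dots,x_1$ in that order. This gives $\|f\|_r\le\rho^{-k}\|f\|_q$. Optimality is proved in Appendix C. ∎

For $q=2$ and scalar $f$, this is Bonami's inequality. For $q=1$ and $r=2$, it reads
$$\|f\|_2\le3^{k/2}\|f\|_1.\tag{5}$$

We now turn to Problem 2. Define
$$\Psi(\ell)=\min_{a\ge1}\Big\{\tfrac12\log(2a-1)+\frac\ell a\Big\}=\begin{cases}\ell,&0\le\ell\le1,\\ \ell-\sqrt{\ell(\ell-1)}+\log\big(\sqrt\ell+\sqrt{\ell-1}\big),&\ell>1.\end{cases}$$
For $\ell>1$, the minimizer is the solution $a>1$ of $a^2=\ell(2a-1)$.

**Theorem 7.** *Let $q\ge1$ and $k\ge1$, and let $f$ have degree at most $k$. Every environment $Q$ with $Q(x)\le e^L\mu(x)$ for all $x$ satisfies*
$$\mathbb E_Q|f|^q\le\exp\Big\{qk\,\Psi\Big(\frac L{qk}\Big)\Big\}\,\mathbb E|f|^q.$$
*Fix $q$ and $\ell>0$, and set $L=qk\ell$. As $k\to\infty$, the supremum of $\mathbb E_Q|f|^q/\mathbb E|f|^q$ over $p$, $f$ and $Q$ is $\exp\{qk(\Psi(\ell)-o(1))\}$.*

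**Proof.** For $a\ge1$, Jensen's inequality and Theorem 6 give
$$\mathbb E_Q|f|^q\le\big(e^L\,\mathbb E|f|^{qa}\big)^{1/a}\le e^{L/a}(2a-1)^{qk/2}\,\mathbb E|f|^q.$$
Minimize over $a$. The matching examples are in Appendix C. ∎

The behavior changes at $L=qk$. Below this value, low degree does not improve the exponent in the trivial bound $e^L$. Far above it, the error grows only like $L^{qk/2}$. The bound holds for all these environments at once, so it controls both the mean and the spread of the error across them.

### 4.4 Analysis on Approximate Balancing

Define the order-$k$ loss of a distribution $w$ by $\mathcal L_k(w)=\sum_{1\le|T|\le k}(\mathbb E_wx^T)^2$. The next result bounds the additional mass needed to make this loss zero.

**Proposition 8.** *Let $\tau=3^{k/2}\sqrt{\mathcal L_k(w)}$. There is a nonnegative measure $w'$ of mass $\tau$ such that $(w+w')/(1+\tau)$ is $k$-balanced. The base $\sqrt3$ is optimal.*

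**Proof.** By Cauchy–Schwarz and (5), every $f$ of degree at most $k$ satisfies $|\mathbb E_wf-\mathbb Ef|\le\tau\|f\|_1$. The Hahn–Banach theorem gives $u$ with $|u|\le\tau$ and $\mathbb E[uf]=\mathbb E_wf-\mathbb Ef$ for all such $f$. Take $w'=(\tau-u)\mu$.

For optimality, Appendix C provides $g$ of degree at most $k/2$ with $\|g\|_2=1$ and $\|g\|_4=3^{k/4-o(k)}$. Put $f=g^2$ and $w=(1-\varepsilon+\varepsilon f)\mu$, where $0<\varepsilon\le1$. Then $\mathcal L_k(w)=\varepsilon^2\operatorname{Var}f$. Since $f\ge0$, any repair of mass $\tau'$ must satisfy $\mathbb E_wf\le1+\tau'$. Hence
$$\tau'\ge\varepsilon\operatorname{Var}f=3^{k/2-o(k)}\sqrt{\mathcal L_k(w)}.\qquad∎$$

In particular, $w$ is within total variation distance $3^{k/2}\sqrt{\mathcal L_k(w)}$ of a $k$-balanced distribution. O'Donnell and Zhao (2018) proved this with $e^k$ in place of $3^{k/2}$. We claim optimality only for the added mass.

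## 5. Discussion

### 5.1 Sample Size

Theorem 5 also applies to holes in the support of the population, when the sample itself is far smaller than $2^p$. We use a theorem of Hayakawa, Lyons and Oberhauser (2023). If a random vector in $\mathbb R^d$ gives probability at least $\alpha$ to every closed half-space through the origin, then the convex hull of $\lceil3d/\alpha\rceil$ independent copies contains the origin with probability at least $1/2$.

**Proposition 9.** *Suppose the training distribution satisfies $P(x)\ge c\,2^{-p}$ on all but at most $M(p,k)/2$ cells. Let $d=\sum_{i=1}^k\binom pi$, and let $j$ be a positive integer. An independent sample of size*
$$n\ge j\,\big\lceil6d\,e^{k+4\sqrt k}/c\big\rceil$$
*admits $k$-balanced weights with probability at least $1-2^{-j}$.*

**Proof.** If $f$ has degree at most $k$ and mean zero, then $\{f\le0\}$ is blocking. Therefore
$$P(f\le0)\ge c\,2^{-p}M(p,k)/2\ge c\,e^{-k-4\sqrt k}/2.$$
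Apply the cited theorem to the vector $(x^T)_{1\le|T|\le k}$ in each of $j$ disjoint subsamples. ∎

### 5.2 Limitations

Our target has uniform marginals, as do the ideal weights of Kuang et al. Their loss also permits other marginals. Our existence results therefore apply to their loss, while Lemma 4 excludes only the uniform target.

The optimality statements concern exponents as $k$ grows. We do not determine the best constant for each fixed $k$. For $k=1$, the best constant in (5) is $\sqrt2$ (Latała and Oleszkiewicz, 1994). For $k=2$, Theorem 6 gives $\|f\|_3\le5\|f\|_1$. Hölder's inequality and the proof of Theorem 5 then allow any $1/32$ fraction of the cells to be missing, but the exact fraction remains open.

Finally, Theorem 7 takes the error under the fully balanced distribution $\mu$ as given. It does not address how to estimate that error from a sample.

## 6. Conclusion

Exact balance of order $k$ survives the loss of any $\exp\{p\mathcal H(k/2p)-O(\sqrt k)\}$ cells, and a Hamming ball shows that this exponent cannot be improved. The underlying product bound also determines the optimal base of moment comparison on the cube and the growth of error across environments. A natural next step is to find the corresponding thresholds for unequal marginals and larger alphabets.

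## Appendix A. Proof of Lemma 1

We use standard facts about outer functions (Garnett, 2007, Chapter II). If $W$ is a function on the circle bounded between two positive constants, its outer function is
$$O(\zeta)=\exp\int\frac{\xi+\zeta}{\xi-\zeta}\log W(\xi)\,\frac{|d\xi|}{2\pi}.$$
Both $O$ and $1/O$ are bounded and holomorphic. Moreover $O(0)>0$, $|O|=W$ almost everywhere on the circle, and $|O(\rho)|=\exp\int\log W\,dP_\rho$. Powers of $O$ are defined through the exponent.

**Step 1: Normalization.** Write $G=G_0+\zeta x_1G_1$ with $G_0,G_1\in\mathcal A_{p-1}$, and put $G_\pm=G_0\pm\zeta G_1$. For $\eta>0$, set
$$W_\pm(\zeta)=\|G_\pm(\zeta,\cdot)\|_q+\eta,\qquad W=\Big(\frac{W_+^q+W_-^q}2\Big)^{1/q}.$$
Let $O_+$, $O_-$ and $O$ be the corresponding outer functions. By monotone convergence, we can choose $\eta$ so that $|O(\rho)|\le\Lambda'$.

After changing the sign of $x_1$ if necessary, assume
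$$\kappa=O_-(0)/O_+(0)\le1.$$
Define $\varphi(\kappa)=(\kappa+\rho)/(1+\kappa\rho)$, and note that $\varphi\le1$ on $[0,1]$.

**Step 2: The functions $H_\pm$.** Set
$$a(\zeta)=\frac{\rho(1+\kappa\zeta)^2}{\zeta(1+\kappa\rho)^2},\qquad b(\zeta)=\frac{\kappa(\zeta-\rho)(1-\rho\zeta)}{\zeta(1+\kappa\rho)^2},$$
and define
$$H_+=O_+(\rho)\Big(a\,\frac{G_+}{O_+}+b\,\frac{G_-}{O_-}\Big),\qquad H_-=O_-(\rho)\,\frac{G_-}{O_-}.$$
Clearly $H_-\in\mathcal A_{p-1}$. For $H_+$, write
$$\frac{H_+}{O_+(\rho)}=\Big(\frac a{O_+}+\frac b{O_-}\Big)G_0+\zeta\Big(\frac a{O_+}-\frac b{O_-}\Big)G_1.$$
The second multiplier has no pole. The residue of the first at zero is
$$\frac\rho{(1+\kappa\rho)^2}\Big(\frac1{O_+(0)}-\frac\kappa{O_-(0)}\Big)=0.$$
Both multipliers are therefore bounded and holomorphic, so $H_+\in\mathcal A_{p-1}$. Since $a(\rho)=1$ and $b(\rho)=0$, we have $H_\pm(\rho,\cdot)=G_\pm(\rho,\cdot)$.

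On the circle, $\|G_\pm/O_\pm\|_q\le1$ and $|1-\rho\zeta|=|\zeta-\rho|$. Also
$$\int(|a|+|b|)\,dP_\rho=\frac{\rho(1+\kappa^2+2\kappa\rho)+\kappa(1-\rho^2)}{(1+\kappa\rho)^2}=\varphi(\kappa).$$
The triangle inequality and Jensen's inequality give
$$\Lambda(H_+)\le\varphi(\kappa)|O_+(\rho)|,\qquad\Lambda(H_-)\le|O_-(\rho)|.\tag{6}$$

**Step 3: Square roots.** Put $\lambda=\kappa^q$ and $g_\pm=(O_\pm/O)^{q/2}$. The function $\psi(z)=\log\varphi(e^{-z})$ satisfies $\psi(0)=0$ and
$$\psi'(z)=-\frac{1-\rho^2}{1+\rho^2+2\rho\cosh z}.$$
It is therefore convex on $[0,\infty)$. Since $q\ge1$, it follows that $\varphi(\kappa)^q\le\varphi(\lambda)$. Define
$$y(1)=\sqrt{\varphi(\lambda)}\,|g_+(\rho)|,\qquad y(-1)=|g_-(\rho)|.$$
Then (6) gives $\Lambda(H_\pm)^q\le y(\pm1)^2(\Lambda')^q$. It remains to prove that $y$ is $\rho$-admissible.

Because $g_-(0)=\sqrt\lambda\,g_+(0)$, both
$$\alpha=\frac{g_++\sqrt\lambda\,g_-}{\sqrt{2(1+\lambda)}},\qquad\beta=\frac{\sqrt\lambda\,g_+-g_-}{\zeta\sqrt{2(1+\lambda)}}$$
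are bounded and holomorphic. On the circle,
$$|\alpha|^2+|\beta|^2=\frac{|g_+|^2+|g_-|^2}2=1.$$
By subharmonicity, the vector $\omega=(\alpha(\rho),\beta(\rho))$ has Euclidean norm at most one. Solving for $g_\pm$ gives $y(\pm1)=|e_\pm\cdot\omega|$, where
$$e_+=\sqrt{\frac{2\varphi(\lambda)}{1+\lambda}}\,\big(1,\ \rho\sqrt\lambda\big),\qquad e_-=\sqrt{\frac2{1+\lambda}}\,\big(\sqrt\lambda,\ -\rho\big).$$

**Step 4: The Gram matrix.** We claim that
$$|e_+|^2\le1+\rho^2,\qquad|e_-|^2\le1+\rho^2,\qquad0\le e_+\cdot e_-\le1-\rho^2.\tag{7}$$
The first two bounds follow from the identities
$$1+\rho^2-|e_+|^2=\frac{(1-\rho)^2(1-\lambda)(1-\rho\lambda)}{(1+\lambda)(1+\rho\lambda)},\qquad1+\rho^2-|e_-|^2=\frac{(1-\rho^2)(1-\lambda)}{1+\lambda}.$$
The third follows from
$$e_+\cdot e_-=\sqrt{\varphi(\lambda)}\;\frac{2\sqrt\lambda}{1+\lambda}\,(1-\rho^2).$$

Let $u_\pm=u(\pm1)\ge0$. Choose unimodular numbers $\theta_\pm$ with $y(\pm1)=\theta_\pm\,e_\pm\cdot\omega$. By Cauchy–Schwarz and (7),
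$$\begin{aligned}(\mathbb E[uy])^2&\le\tfrac14\,|u_+\theta_+e_++u_-\theta_-e_-|^2\\&\le\tfrac14\big[(1+\rho^2)(u_+^2+u_-^2)+2(1-\rho^2)u_+u_-\big]\\&=(\mathbb Eu)^2+\rho^2\operatorname{Var}u.\end{aligned}$$
This is (2). ∎

## Appendix B. Proof of Lemma 4

Let $t=k/(2p)$. If $k\le16$, take the whole cube. Indeed, $p\log2\le p\mathcal H(t)+k\le p\mathcal H(t)+4\sqrt k$.

For $k>16$, put $J=\lceil\sqrt k\rceil$ and $j_0=\lfloor(k-1)/2\rfloor-J\ge0$. The functions
$$\chi_j=\binom pj^{-1/2}\sum_{|T|=j}x^T$$
are orthonormal. With $Z=\sum_ix_i$, they satisfy
$$Z\chi_j=\sqrt{(j+1)(p-j)}\,\chi_{j+1}+\sqrt{j(p-j+1)}\,\chi_{j-1}.$$
Define
$$g=\sum_{i=1}^J\sin\Big(\frac{\pi i}{J+1}\Big)\chi_{j_0+i},\qquad c=\cos\frac\pi{J+1},\qquad b=\frac{2\sqrt{j_0(p-j_0)}}p.$$
Every recurrence coefficient joining two of these levels exceeds $pb/2$. The sine vector is an eigenvector of the path on $J$ vertices, with eigenvalue $2c$. Hence $\mathbb E[Zg^2]>pbc\,\mathbb Eg^2$.

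The function $f=(Z-pbc)g^2$ has degree at most $k$ and positive mean. It is nonpositive outside the Hamming ball $B=\{Z>pbc\}$, so $B$ is blocking. The binomial entropy bound gives
$$\log|B|\le p\,h\big((1-bc)/2\big).$$

The expansion $\log2-h((1-b)/2)=\sum_{j\ge1}b^{2j}/(2j(2j-1))$ and the bound $h(u)\le2\sqrt u$ imply
$$h\Big(\frac{1-bc}2\Big)-h\Big(\frac{1-b}2\Big)\le b^2\,h\Big(\frac{1-c}2\Big)\le\frac{\pi b^2}{J+1}.$$
Now $h((1-b)/2)=\mathcal H(j_0/p)$, $pb^2\le2k$, and $k/2-j_0\le J+1$. Therefore
$$\log|B|\le p\mathcal H(t)+2(J+1)+2\pi\sqrt k\le p\mathcal H(t)+10\sqrt k.\qquad∎$$

## Appendix C. Proof of Optimality in Theorems 6 and 7

Hermite polynomials are the customary extremal examples; see Larsson-Cohn (2002). Let $\mathrm{He}_k$ be the monic Hermite polynomials, defined by $\mathrm{He}_0=1$, $\mathrm{He}_1(u)=u$ and $\mathrm{He}_{j+1}(u)=u\,\mathrm{He}_j(u)-j\,\mathrm{He}_{j-1}(u)$. We use the inequality of Indritz (1961):
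$$|\mathrm{He}_k(u)|\le\sqrt{k!}\,e^{u^2/4}\quad\text{for all real }u.\tag{8}$$

For $u\ge2\sqrt k$, induction in the recurrence gives
$$\frac{\mathrm{He}_{j+1}(u)}{\mathrm{He}_j(u)}\ge\frac{u+\sqrt{u^2-4j}}2\qquad(0\le j<k).$$
Fix $\ell'>1$. Multiplying these bounds and using Stirling's formula, we obtain, uniformly for $u\ge2\sqrt{k\ell'}$,
$$\frac1k\log\frac{\mathrm{He}_k(u)}{\sqrt{k!}}\ge\frac12+\int_0^1\log\big(\sqrt{\ell'}+\sqrt{\ell'-x}\big)\,dx-o(1)=\Psi(\ell')-o(1).\tag{9}$$
The integral is evaluated by parts.

**Theorem 7.** First let $\ell>1$. Choose $1<\ell'<\ell$ and $\ell'/\ell<c<1$. For a standard normal variable $Z$, put
$$F(Z)=\mathrm{He}_k\big(Z\sqrt{2c/q}\big)/\sqrt{k!}.$$
By (8), the $q$th absolute moment of $F(Z)$ is at most $(1-c)^{-1/2}$.

The event $\{Z>\sqrt{2qk\ell'/c}\}$ has probability $\exp\{-(1+o(1))qk\ell'/c\}$, which exceeds $e^{-qk\ell}$ for large $k$. On this event, (9) gives $F(Z)\ge\exp\{k\Psi(\ell')-o(k)\}$.

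For each such $k$, replace $Z$ by $p^{-1/2}\sum_ix_i$ and let $p\to\infty$. The resulting function has degree at most $k$. The probability of the event converges by the central limit theorem. The moment converges as well, because normalized sums of signs have uniformly bounded moments of every order.

Let $Q$ be $\mu$ conditioned on the event. For large $p$, we have $Q\le e^{qk\ell}\mu$, and the error ratio is at least $\exp\{qk\Psi(\ell')-o(k)\}$. Let $\ell'$ increase to $\ell$.

For $\ell\le1$, apply the case just proved with degree $\lfloor k\ell/(1+\varepsilon)\rfloor$ and parameter $1+\varepsilon$, and let $\varepsilon$ decrease to zero.

**Theorem 6.** Let $a=r/q$, and let $C_k$ be the supremum of $\|f\|_r/\|f\|_q$ over all dimensions and all nonzero real $f$ of degree at most $k$. The first step in the proof of Theorem 7 bounds the error ratio by $e^{qk\ell/a}C_k^q$. The examples above therefore give
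$$\liminf_{k\to\infty}\frac{\log C_k}k\ge\Psi(\ell)-\frac\ell a.$$
At $\ell=a^2/(2a-1)$, the right side equals $\frac12\log(2a-1)$. Thus $C_k^{1/k}\to\sqrt{2r/q-1}$. ∎
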